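# On the Price of Policy Sharing in Cooperative Heterogeneous Multi-Agent Reinforcement Learning (MARL)

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field methods for heterogeneous MARL divide $N$ agents into $K$ classes of sizes $N_1,\dots,N_K$ and give all members of a class the same policy. We ask how much value this restriction costs, compared with giving each agent its own policy. We treat the three Lipschitz models of Mondal, Agarwal, Aggarwal and Ukkusuri (2022), where agents interact through (1) joint, (2) class-wise, or (3) aggregate distributions. In the first two, the worst-case price has the order of their approximation errors, $\frac1N\sum_k\sqrt{N_k}$ and $\sum_k 1/\sqrt{N_k}$. In the third, under their discount condition, it is
$$\tilde\Theta\Big(\frac1N\max_k\sqrt{N_k}\Big).$$
For equal classes this is $1/\sqrt{NK}$, while their approximation bound is of order $\sqrt{K/N}$. Heterogeneity therefore makes sharing cheaper, and the price falls below the error of the mean field limit itself. No differentiability, convexity or nondegeneracy of the noise is assumed. We also show that no gain is possible while $K=\mathcal O(\log N)$. A polynomial gain survives a fully informed coordinator that broadcasts $c\log K$ bits, but $\log_2(K+1)$ bits can destroy it.

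**Keywords:** multi-agent learning, heterogeneous systems, parameter sharing, mean field control, dependent rounding

## 1. Introduction

Large cooperative teams are usually controlled with one policy for each kind of agent. A fleet with $K$ types of vehicle then needs $K$ policies, however many vehicles it has. This is a real restriction, because identical agents often do best by dividing a task. Agents with a common policy and a common state can divide it only by tossing coins.

Mondal et al. (2022) build this restriction into their theory of $K$-class mean field control (MFC). All three of their error bounds deteriorate as the population is divided into more classes. They compare shared policies with the infinite population limit, and do not examine what is lost by sharing.

A small example suggests that this loss can behave differently. Suppose there are two actions and the reward is $-|\nu(1)-\frac12|$, where $\nu(1)$ is the fraction of agents taking action $1$. A single class loses order $N^{-1/2}$. With $K$ equal classes, we can assign whole classes to the two actions and let at most one class randomize. The loss is then $\mathcal O(1/\sqrt{NK})$.

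It is much less clear that the gain survives stochastic transitions. These create fluctuations of order $N^{-1/2}$ under every policy. The fluctuations feed back through nonsmooth, class-dependent functions and change the value by order $N^{-1/2}$. To be more accurate than that, a shared policy must reproduce the law of the fluctuations as well as the mean. We prove that this is always possible under aggregate interaction.

### 1.1 Key Contributions

Our main result is that, under aggregate interaction, every profile of individual policies can be replaced by a shared profile whose value differs by $\tilde{\mathcal O}(\sqrt{N_{\max}}/N)$, where $N_{\max}=\max_kN_k$ (Theorem 2). A version with a smaller exponent holds at every discount factor. The rate is optimal up to logarithms whenever $N_{\max}\ge2$, and some logarithmic factor is necessary (Theorem 3).

There is no such gain under joint or class-wise interaction (Theorem 1). For equal classes the three prices are as follows.

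| Interaction | Worst-case price of sharing |
|---|---|
| Joint | $\Theta(\sqrt{K/N})$ |
| Class-wise | $\Theta(\min\{1,K^{3/2}/\sqrt N\})$ |
| Aggregate | $\tilde\Theta(1/\sqrt{NK})$ |

Finally, we add a coordinator that sees everything. Order $\log K$ broadcast bits are necessary and sufficient to remove the polynomial gain (Theorems 4 and 5).

## 2. Related Work

**Approximation of MARL by MFC:** Gu et al. (2021) proved the rate $N^{-1/2}$ for homogeneous agents, and Mondal et al. (2022) treated $K$ classes. Discount-dependent exponents like the one in Theorem 2 appear in Motte and Pham (2023). For games, Cont and Hu (2025) balance within-group heterogeneity against a mean field error that grows with the number of groups. Allmeier and Gast (2022) obtain $\mathcal O(1/N)$ bias for heterogeneous systems, but these are uncontrolled and have smooth drift.

**Symmetric Policies:** Arabneydi and Mahajan (2014) impose identical control laws on identical agents. Sanjari et al. (2023) prove that symmetric policies are optimal in infinite exchangeable teams. Closest to our question, Braun et al. (2026) prove asymptotic optimality of class-symmetric policies for a fixed number of classes. Christianos et al. (2021) study selective parameter sharing empirically. We know of no earlier bound for this model that is below $N^{-1/2}$ or improves with $K$.

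**Rounding and Normal Approximation:** Leaving only a few classes randomized is the Shapley–Folkman principle (Starr, 1969). Bonnans et al. (2023) apply it to static aggregative problems with smooth costs. Bansal (2019) studies rounding that combines exact constraints with concentration, and we use an elementary scheme of that kind. Moment matching of strategy profiles is familiar from anonymous games (Daskalakis and Papadimitriou, 2015). Lemma 4 is, up to constants, the central limit theorem of Valiant and Valiant (2010). We include a short proof of it.

## 3. Model for Heterogeneous Cooperative MARL

There are $N\ge2$ agents, partitioned into classes $I_1,\dots,I_K$ with $|I_k|=N_k$. Agent $i$ belongs to class $k(i)$. At time $t$ it has a state $x_i^t$ in a finite set $\mathcal X$ and takes an action $u_i^t$ in a finite set $\mathcal U$.

Initial states are independent, with law $\rho_k$ in class $k$. Arbitrary deterministic initial states are covered by subdividing each class according to initial state, which does not increase $N_{\max}$.

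The agents interact through a state statistic $\mu_t$ and an action statistic $\nu_t$. In the three scenarios, $\mu_t$ is respectively
$$\mu_t(x,k)=\frac1N\sum_{i\in I_k}\mathbf 1\{x_i^t=x\},\qquad \mu_t(x,k)=\frac1{N_k}\sum_{i\in I_k}\mathbf 1\{x_i^t=x\},\qquad \mu_t(x)=\frac1N\sum_{i}\mathbf 1\{x_i^t=x\}.$$
The statistic $\nu_t$ is formed from the actions in the same way. An agent of class $k$ earns $r_k(x_i^t,u_i^t,\mu_t,\nu_t)$ and moves according to $P_k(x_i^t,u_i^t,\mu_t,\nu_t)$. The moves are conditionally independent.

**Assumption 1.** For all $k$ and all arguments, $|r_k|\le M_R$ and
$$|r_k(x,u,\mu,\nu)-r_k(x,u,\mu',\nu')|\le L_R\big(|\mu-\mu'|_1+|\nu-\nu'|_1\big),$$
$$|P_k(x,u,\mu,\nu)-P_k(x,u,\mu',\nu')|_1\le L_P\big(|\mu-\mu'|_1+|\nu-\nu'|_1\big).$$

Different classes need not resemble one another.

## 4. Policy, Value Function and Mean Field Flow

### 4.1 Policy and Value Function

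A *profile* $\pi$ gives each agent a sequence of decision rules. Actions are drawn conditionally independently, with $u_i^t\sim\pi_i^t(x_i^t,\mu_t)$. The profile is *shared* if $\pi_i$ depends only on $k(i)$.

**Assumption 2.** Every decision rule satisfies $|\pi_i^t(x,\mu)-\pi_i^t(x,\mu')|_1\le L_Q|\mu-\mu'|_1$.

Both assumptions hold throughout. The shared profiles are the policies of Mondal et al. (2022). For $\gamma\in(0,1)$, define the value and the *price of sharing* by
$$v(\pi)=\frac1N\,\mathbb E\sum_{t\ge0}\gamma^t\sum_i r_{k(i)}(x_i^t,u_i^t,\mu_t,\nu_t),\qquad \mathsf G=\sup_\pi v(\pi)-\sup_{\pi\text{ shared}}v(\pi).$$

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $|\mathcal X|,|\mathcal U|,\gamma,M_R,L_R,L_P,L_Q$. We write $C_0$ for an absolute constant.

### 4.2 Driven Agents and the Mean Field Flow

Divide each time step into two *stages* by setting
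$$y_i^{2t}=x_i^t,\qquad y_i^{2t+1}=(x_i^t,u_i^t),\qquad Z_{2t}=\mu_t,\qquad Z_{2t+1}=\nu_t.$$
For a deterministic sequence $z=(z_s)$, the population *driven by $z$* uses $z$ in place of $Z$ in all rules, transitions and rewards. Driven agents are independent Markov chains.

Let $F_s(z)$ be the expected stage-$s$ statistic of the driven population. It depends only on $z_0,\dots,z_{s-1}$. Hence the equations $z_s=F_s(z)$ have a unique solution, which we call the *flow* of the profile.

The following averaging device goes back to Derman and Strauch (1966).

**Observation 1.** Fix $z$ and weights $\alpha_i\ge0$ with $\sum_{i\in I_k}\alpha_i=N_k$. Let $p_i^t$ be the law of $x_i^t$ when driven by $z$, and put
$$\pi_k'^{\,t}(x,\mu)=\frac{\sum_{i\in I_k}\alpha_ip_i^t(x)\,\pi_i^t(x,\mu)}{\sum_{i\in I_k}\alpha_ip_i^t(x)}.\tag{1}$$
When the denominator vanishes, use the weights $\alpha_i/N_k$ instead. This rule satisfies Assumption 2. When driven by $z$, its state-action law at each time is the average of the members' laws with weights $\alpha_i/N_k$.

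Indeed, (1) is a convex combination whose weights do not depend on $\mu$. If the state law at time $t$ is the stated average, then so is the state-action law, by (1). The common kernel $P_k$ carries this to time $t+1$.

## 5. Price of Sharing with Joint and Class-wise Distributions

Put
$$e_1=\frac1N\sum_k\sqrt{N_k},\qquad e_2=\sum_k\frac1{\sqrt{N_k}},\qquad S(W)=(1+WL_Q)+WL_P(2+WL_Q).$$

**Theorem 1.** *Consider scenario $j\in\{1,2\}$, with $W=1$ or $W=K$ respectively.*

*(a) If $\gamma S(W)<1$, then $\mathsf G\le Ce_j$, where $C$ may also depend on $WL_P$ and $WL_Q$.*

*(b) If every $N_k\ge2$, there is a system with one state, two actions, $L_P=0$ and $M_R=L_R=1$ for which $\mathsf G\ge c\min\{1,e_j\}$.*

The discount conditions are those of Theorems 1 and 2 of Mondal et al. (2022). The lower bound holds because the reward can require each class separately to divide its members.

## 6. Improved Results with Aggregate Distributions

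From now on we consider scenario 3. Write $S=S(1)$, which is the constant $S_P$ of Mondal et al. (2022). Let $\kappa=1$ if $\gamma S\le1$, and let $\kappa=\log(1/\gamma)/\log S$ otherwise.

**Theorem 2.** *For every profile $\pi$ there is a shared profile $\pi'$, with the same Lipschitz constant $L_Q$, such that*
$$|v(\pi)-v(\pi')|\le C(\log 2N)^{C_0}\left(\frac{\sqrt{N_{\max}}}{N}\right)^{\kappa}.$$
*In particular, $\mathsf G=\tilde{\mathcal O}(\sqrt{N_{\max}}/N)$ when $\gamma S\le1$.*

This cannot be obtained by comparing each profile with its mean field limit. For any $K$, fair binary initial states and the reward $-|\mu(1)-\frac12|$ already give a mean field error of order $N^{-1/2}$.

**Theorem 3.** *For every $\gamma$ and $L_Q\ge0$, there are systems with $L_P=0$, $|\mathcal X|\le5$, $|\mathcal U|=2$ and absolute constants $M_R,L_R$ that attain the following bounds.*

*(a) For any class sizes with $N_{\max}\ge2$, $\ \mathsf G\ge c\sqrt{N_{\max}}/N$.*

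*(b) For $K$ classes of even size $n$, $\ \mathsf G\ge c\sqrt{n\min\{K,\log n\}}/N$.*

By (b), the worst-case price remains at least $cN^{-1/2}$ until $K$ exceeds order $\log N$. A discounted system has enough time to inspect logarithmically many classes one by one.

### 6.1 Proof Outline

Theorem 2 is proved in Appendix B, in four steps.

*Step 1:* We expand the aggregate trajectory as a mean response plus a martingale of polylogarithmic dimension (Lemma 6).

*Step 2:* Almost every class adopts the policy of one randomly selected member. The selection preserves the flow exactly and the martingale covariances approximately (Lemma 7).

*Step 3:* The mean response is a function of the whole trajectory, so a few constraints cannot preserve it. Its change is controlled by the randomness of the selection (also Lemma 7).

*Step 4:* We couple the two martingales stage by stage through Gaussian vectors (Lemmas 4 and 5), and propagate the errors (Lemma 3).

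## 7. Price of Sharing with a Coordinator

Now add a coordinator that observes the entire history and may randomize. At time $t$, after the states are drawn, it broadcasts a symbol $\omega_t$. The sequence $\omega$ must lie in a set $\Omega$ of at most $M$ sequences, so at most $\log_2M$ bits are sent in total.

Decision rules now have the form $\pi_i^t(x,\mu,\omega_{0:t})$. Assumption 2 is required only in $\mu$, and the coordinator need not be continuous in anything. Define $\mathsf G_M$ as before, with both suprema also taken over $\Omega$ and the coordinator. Thus $\mathsf G_1=\mathsf G$.

**Theorem 4.** *For every profile and coordinator there are a shared profile and a coordinator, using the same $\Omega$, whose value differs by at most*
$$C(M\log 2N)^{C_0}\big(\sqrt{N_{\max}}/N\big)^\kappa.$$

**Theorem 5.** *For each $\varepsilon\in(0,1)$ there are finite sets $\mathcal X,\mathcal U$ with the following property. For every sufficiently large power of two $K$ and infinitely many $N$, some system with $K$ equal classes, $L_P=0$ and absolute constants $M_R,L_R$ satisfies*
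$$\mathsf G_{K+1}\ge K^{-\varepsilon}N^{-1/2}.$$
*This holds even if the shared profile may use unlimited broadcasts.*

For equal classes and $\gamma S\le1$, a coordinator with $(\log_2K)/(4C_0)$ bits therefore leaves a price of $\tilde{\mathcal O}(K^{-1/4}N^{-1/2})$. With $\log_2(K+1)$ bits, no fixed power of $K$ is gained over all finite action spaces.

## 8. Conclusions

The effect of heterogeneity on policy sharing depends on the form of the interaction. If agents respond to each class separately, the price is a sum over classes. If they respond only to the aggregate, it is governed by the largest class.

We have not determined the exact logarithmic factor, or the optimal exponent when $\gamma S>1$. It also remains open whether the price under unlimited coordination is $o(N^{-1/2})$ as $N_{\max}/N\to0$.

## Appendix A. Proof of Theorem 1

All lemmas are proved in Appendix E. The first is used in each lower bound.

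**Lemma 1.** *There is an absolute $c>0$ such that the following hold for a sum $B$ of independent Bernoulli variables.*

*(a) If at least $j\ge1$ of the parameters lie in $[\frac14,\frac34]$, then $\mathbb P(|B-a|\ge c\sqrt j)\ge c$ for every real $a$.*

*(b) If $B$ is binomial with $n\ge2$ trials, then $\mathbb P(|B-\lfloor n/2\rfloor|\ge c\sqrt n)\ge c$.*

Let $\lambda_k=1/N$ in scenario 1 and $\lambda_k=1/N_k$ in scenario 2. Then $W=\sum_k\lambda_kN_k$ and $e_j=\sum_k\lambda_k\sqrt{N_k}$.

**(a)** We use the standard propagation of chaos coupling (Sznitman, 1991). Let $z$ be the flow of a profile $\pi$. Couple each agent with a copy driven by $z$, maximally at each stage while the two agree, and conditionally independently across agents.

Let $q_s$ be $2W$ times the largest probability that a pair has separated by stage $s$. The copies are independent, so Cauchy–Schwarz gives
$$d_s:=\mathbb E|Z_s-z_s|_1\le q_s+Ce_j.$$
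The coupling gives $q_0=0$ and
$$q_{2t+1}\le q_{2t}+WL_Qd_{2t},\qquad q_{2t+2}\le q_{2t+1}+WL_P(d_{2t}+d_{2t+1}).$$
Hence $q_{2t+2}\le S(W)q_{2t}+Ce_j$. Summing with discount, $v(\pi)$ is within $Ce_j$ of the value of the driven population.

Observation 1 with $\alpha\equiv1$ gives a shared profile with the same flow and the same driven value. Applying the same estimate to it proves (a).

**(b)** Give every agent the reward
$$-\min\Big\{1,\sum_k\big|\nu(1,k)-\lambda_k\lfloor N_k/2\rfloor\big|\Big\}.$$
Individual policies attain value $0$. Under a shared profile, the number of ones in each class at time $0$ is binomial.

Let $E_k$ be the event in Lemma 1(b) for class $k$. The variable $Y=\sum_k\lambda_k\sqrt{N_k}\mathbf 1_{E_k}$ lies in $[0,e_j]$ and has mean at least $ce_j$. So $Y\ge ce_j/2$ with probability at least $c/2$. The loss at time $0$ is at least $\min\{1,cY\}$. ∎

## Appendix B. Proof of Theorems 2 and 4

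Theorem 2 is the case $M=1$ of Theorem 4, so we prove the latter.

### B.1 Notation

Put $n=N_{\max}$ and $T=\lceil\log N/\log(1/\gamma)\rceil$. Times after $T$ contribute $\mathcal O(1/N)$ to any value. We therefore consider only stages $s\le2T+1$ and truncate the sequences in $\Omega$.

The symbol $\Lambda$ denotes a quantity bounded by $C(M\log2N)^{C_0}$, and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

Fixing $\omega$ gives an ordinary profile, whose flow we call $z^\omega$. An *input* is a pair $(\omega,z)$. It is *empirical* if all entries of $z$ are multiples of $1/N$. Let $Q_i^s$ be the kernel from $y_i^{s-1}$ to $y_i^s$ under a given input, with $Q_i^0=\rho_{k(i)}$. It depends only on $z_{<s}$ and the messages sent before stage $s$.

The *output* of agent $i$ is a vector $O_i$ of dimension $D=(T+1)(|\mathcal X|+|\mathcal U|+1)$. Its block $[O_i]_t$ has three parts:

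- the indicator vector of $x_i^t$, assigned to stage $2t$;
- the indicator vector of $u_i^t$, assigned to stage $2t+1$;
- the reward $r_{k(i)}(x_i^t,u_i^t,z_{2t},z_{2t+1})$, assigned to stage $2t+1$.

There are at most $M(N+1)^D$ empirical inputs. For driven agents, define
$$f_i(\omega,z)=\mathbb E\,O_i,\qquad F(\omega,z)=\frac1N\sum_if_i(\omega,z).$$
The functions $F_s$ of Section 4.2 are components of $F$.

Let $h_i^s(y;\omega,z)\in\mathbb R^D$ be the expected output of the driven chain started from $y_i^s=y$, with the entries of earlier stages set to zero. Stack these vectors along the flows:
$$g_i^s(y)=\big(h_i^s(y;\omega',z^{\omega'})\big)_{\omega'\in\Omega}.$$
This vector has dimension at most $MD$, has entries bounded by $C$, and does not depend on the input.

Let $\Sigma_i^s(y;\omega,z)$ be the covariance of $g_i^s$ under $Q_i^s(y,\cdot)$. Let $\bar\Sigma_i^s(\omega,z)$ be its expectation over the driven law of $y=y_i^{s-1}$. For a path of the population and an input, set
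$$\Delta_s=\sum_i\big[g_i^s(y_i^s)-Q_i^sg_i^s(y_i^{s-1})\big],\qquad V_s=\sum_i\Sigma_i^s(y_i^{s-1};\omega,z),\qquad \bar V_s(\omega,z)=\sum_i\bar\Sigma_i^s(\omega,z).$$
Write $\Delta_s^\omega$ for the part of $\Delta_s$ indexed by $\omega$. In the interacting system, these quantities are evaluated at the realized input $(\omega,Z)$. Finally, let
$$\delta_t(z,z')=\sum_{s\le2t+1}|z_s-z_s'|_1.$$

### B.2 Continuity Lemmas

For nonnegative sequences $a_t,b_t$, put
$$w_t=\sum_{\tau<t}\big[(L_Q+L_P)a_\tau+L_Pb_\tau\big],\qquad \sigma_t=\sum_{\tau<t}(a_\tau+b_\tau).$$

**Lemma 2.** *Fix $\omega$ and change the input from $z$ to $z'$. Let $a_t=|z_{2t}-z'_{2t}|_1$ and $b_t=|z_{2t+1}-z'_{2t+1}|_1$.*

*(a) The blocks $[f_i]_t$ and $[h_i^s(y)]_t$ change by at most $C\delta_t(z,z')$.*

*(b) In $\ell_1$ norm, $F_{2t}$ changes by at most $w_t$, and $F_{2t+1}$ by at most $w_t+L_Qa_t$.*

*(c) Each entry of $\bar\Sigma_i^s$ changes by at most $C\sum_{s'<s}|z_{s'}-z'_{s'}|_1$.*

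**Lemma 3.** *Suppose that, for all $t\le T$,*
$$a_t\le w_t+\frac{\sigma_t}T+\epsilon S^t,\qquad b_t\le w_t+L_Qa_t+\frac{\sigma_t+a_t}T+\epsilon S^t.$$
*Then $\sigma_{t+1}\le\Lambda\epsilon S^t$ for all $t\le T$.*

### B.3 Approximation Lemmas

The next two lemmas allow singular covariances. This matters because deterministic rules produce no noise. Let $\mathcal W_1$ denote the Euclidean Wasserstein distance.

**Lemma 4.** *Let $\xi_1,\dots,\xi_N\in\mathbb R^d$ be independent and centred, with $|\xi_i|\le\beta$. If their sum has covariance $V$, then*
$$\mathcal W_1\Big(\sum_i\xi_i,\ \mathcal N(0,V)\Big)\le2\beta d\,\big(1+\log(1+N)\big).$$

**Lemma 5.** *Let $V$ be a sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $B$. With probability at least $1-2d^2e^{-\ell}$,*
$$\|V^{1/2}-(\mathbb EV)^{1/2}\|\le5d\sqrt{B\ell}.$$

**Lemma 6.** *For any profile and coordinator, with probability at least $1-1/N$, the following hold for all $t$ and $s$:*
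$$\delta_t(Z,z^\omega)\le\Lambda S^t/\sqrt N,\tag{2}$$
$$\Big|\Big[\sum_iO_i-NF(\omega,Z)-\sum_s\Delta_s^\omega\Big]_t\Big|_1\le\Lambda S^t,\tag{3}$$
$$\|V_s^{1/2}-\bar V_s(\omega,Z)^{1/2}\|\le\Lambda.\tag{4}$$

**Lemma 7.** *For every profile $\pi$ there is a shared profile $\pi'$ with the same flows $z^\omega$ such that, for every empirical input,*
$$N\big|[F(\omega,z)-F'(\omega,z)]_t\big|_1\le\Lambda\sqrt{nN}\,\delta_t(z,z^\omega),\tag{5}$$
$$\|\bar V_s(\omega,z)-\bar V'_s(\omega,z)\|\le\Lambda\big(n+\sqrt{nN}\,\delta_{\lfloor s/2\rfloor}(z,z^\omega)\big).\tag{6}$$
*Primes denote the quantities belonging to $\pi'$.*

### B.4 Proof of the Theorem

**The coupling.** Take $\pi'$ from Lemma 7. We run the two systems together, stage by stage. Messages are produced by the coordinator of the first system and delivered to both. Given the joint past, each system's next stage will have its correct product law.

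Under this law, $\Delta_s$ is a sum of $N$ independent centred vectors of length at most $\Lambda$, with covariance $V_s$. The same holds for $\Delta'_s$ and $V'_s$. Apply Lemma 4 twice, and couple the two Gaussians as $V_s^{1/2}G$ and $V_s'^{\,1/2}G$ with $G$ standard normal. The conditional laws then satisfy
$$\mathcal W_1(\Delta_s,\Delta_s')\le\Lambda+\|V_s^{1/2}-V_s'^{\,1/2}\|.\tag{7}$$
Draw $(\Delta_s,\Delta'_s)$ from an optimal coupling. Then draw each system's stage variables from their law conditioned on its own increment.

This defines an admissible coordinator for the second system. Given the joint past, the law of that system's next stage depends only on its own past and the messages. Its coordinator can therefore maintain the first system as a private simulation. It samples each simulated stage conditionally on the joint past and the real stage just observed, and broadcasts the simulated messages. When $M=1$, there is nothing to broadcast.

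**Comparison of the increments.** Work on the event where Lemma 6 holds for both systems. All differences estimated below are at most $\Lambda N$, so the complementary event adds at most $\Lambda$ to their expectations.

Let $t=\lfloor s/2\rfloor$. Lemma 2(c), together with (6) and (2) for the second system, gives
$$\|\bar V_s(\omega,Z)-\bar V'_s(\omega,Z')\|\le\Lambda\Big(N\sum_{s'<s}|Z_{s'}-Z'_{s'}|_1+n+\sqrt n\,S^t\Big).$$
For positive semidefinite $d\times d$ matrices, operator monotonicity of the square root gives $\|A^{1/2}-B^{1/2}\|\le\sqrt{d\|A-B\|}$.

Put $d_s=N\,\mathbb E|Z_s-Z'_s|_1$. Combining the last two bounds with (4), (7) and Jensen's inequality yields
$$\mathbb E|\Delta_s-\Delta'_s|_1\le\Lambda\Big(\sum_{s'<s}d_{s'}\Big)^{1/2}+\Lambda\sqrt n\,S^t\le\frac{\sum_{s'<s}d_{s'}}{T(2T+2)}+\Lambda\sqrt n\,S^t.\tag{8}$$
The second step uses $\Lambda\sqrt x\le\eta x+\Lambda^2/\eta$ with $\eta=1/(T(2T+2))$.

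**Propagation.** Subtract the two instances of (3). By (5) and (2), replacing $NF'(\omega,Z')$ with $NF(\omega,Z')$ changes block $t$ by at most $\Lambda\sqrt n\,S^t$. Therefore
$$\Big[\sum_i(O_i-O_i')\Big]_t=\Big[NF(\omega,Z)-NF(\omega,Z')+\sum_s(\Delta_s^\omega-\Delta_s'^{\,\omega})\Big]_t+\mathcal O(\Lambda\sqrt n\,S^t).\tag{9}$$

The indicator entries of stage $s$ on the left form $N(Z_s-Z'_s)$. Only increments of stages at most $s$ contribute to those entries. Although $\omega$ is random, $|\Delta_s^\omega-\Delta_s'^{\,\omega}|_1\le|\Delta_s-\Delta'_s|_1$ always holds.

Take expected norms in (9), and use Lemma 2(b) and (8). The sequences $a_t=d_{2t}$ and $b_t=d_{2t+1}$ then satisfy the hypothesis of Lemma 3 with $\epsilon=\Lambda\sqrt n$. Consequently,
$$\mathbb E\,\delta_t(Z,Z')\le\Lambda S^t\sqrt n/N.\tag{10}$$

Now take the reward entry of (9). By Lemma 2(a), (8) and (10), the expected average rewards at time $t$ differ by at most $\Lambda\min\{1,S^t\sqrt n/N\}$. Since $\min\{1,x\}\le x^\kappa$ and $\gamma S^\kappa\le1$,
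$$|v(\pi)-v(\pi')|\le\Lambda\sum_{t\le T}(\gamma S^\kappa)^t\Big(\frac{\sqrt n}N\Big)^\kappa+\frac CN\le\Lambda\Big(\frac{\sqrt n}N\Big)^\kappa.\qquad∎$$

## Appendix C. Proof of Theorem 3

**(a)** Let class $1$ have size $n=N_{\max}$. Take one state, $\mathcal U=\{0,1\}$, and
$$r_k=-\big|\nu(1)-\lfloor n/2\rfloor/N\big|-u\,\mathbf 1\{k\ne1\}.$$
Individual policies attain value $0$. If $B$ members of class $1$ and $B'$ other agents play $1$, the average loss is
$$\frac{|B+B'-\lfloor n/2\rfloor|+B'}N\ge\frac{|B-\lfloor n/2\rfloor|}N.$$
Apply Lemma 1(b) at time $0$.

**(b)** By (a), we may assume that $n$ is large. Let $J\ge1$ be the largest integer with $J\le K$ and $(4/\gamma)^J\le n^{1/4}$. Then $J\ge c\min\{K,\log n\}$.

Take $\mathcal X=\{*\}\cup\{0,1\}^2$ and $\mathcal U=\{0,1\}$. Every agent starts at $*$, and action $u$ takes it to $(u,1)$. From then on the first coordinate $b$ stays fixed. At each step a second coordinate equal to $1$ becomes $0$ with probability $\frac12$, and it never returns.

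The fraction $A(\mu_t)$ of agents with second coordinate $1$ serves as a clock. For $t\ge1$ it has mean $2^{1-t}$ and variance at most $1/(4N)$. The functions
$$\phi_j(\mu)=\big(2^{-j-1}-|A(\mu)-2^{1-j}|\big)^+,\qquad j=1,\dots,J,$$
have disjoint supports. At state $*$, set
$$r_k=-\Big|\nu(1)-\frac{Jn}{2N}\Big|-u\,\mathbf 1\{k>J\}.$$
At all other states, set
$$r_k=-\sum_{j\le J}\phi_j(\mu)\Big(\Big|\nu(1)-\frac n{2N}\Big|+\big|u-b\,\mathbf 1\{k=j\}\big|\Big).$$
These rewards are nonpositive, and are bounded and Lipschitz with absolute constants.

*Individual policies.* At time $0$, exactly half of each of the first $J$ classes plays $1$. At time $j\le J$, class $j$ plays $b$. All other actions are $0$.

A loss at time $t$ requires $\phi_j(\mu_t)>0$ for some $j\ne t$, and hence a clock deviation of at least $2^{-J-1}$. By Chebyshev's inequality, this has probability at most $4^J/N$. The total loss is at most $Cn^{1/4}/N$.

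*Shared policies.* Let $p_j$ be the probability that class $j$ plays $1$ at time $0$, and let $B_j$ be the resulting count. If $p_j\in[\frac14,\frac34]$ for all $j\le J$, then the inequality in (a) and Lemma 1(a) give a loss of at least $c\sqrt{Jn}/N$ at time $0$.

Otherwise $\mathbb E|B_j-n/2|\ge n/4$ for some $j\le J$. By the triangle inequality, the loss at time $j$ is at least $\phi_j(\mu_j)|B_j-n/2|/N$. The clock is independent of $B_j$, and
$$\mathbb E\phi_j(\mu_j)\ge2^{-j-1}-\frac1{2\sqrt N}\ge2^{-j-2}.$$
So the discounted loss is at least $(\gamma/2)^Jn/(16N)\ge n^{3/4}/(16N)$.

In both cases the shared loss exceeds the individual loss by at least $c\sqrt{Jn}/N$. ∎

## Appendix D. Proof of Theorem 5

Fix an integer $d>1/\varepsilon$ and put $L=d\lceil(K+1)^{1/d}\rceil$. Choose distinct distributions $q_0,\dots,q_K$ on $\{0,\dots,d\}$ whose entries are multiples of $1/L$. Let $H$ be a $K\times K$ Hadamard matrix, and let the class size $n$ be a multiple of $2L$.

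Actions are pairs $(u',u'')\in\{0,1\}\times\{0,\dots,d\}$. Write $\nu',\nu''$ for the two marginals of $\nu$. At most one of the functions
$$\phi_j(\nu)=\big(1/L-|\nu''-q_j|_1\big)^+,\qquad j=1,\dots,K,$$
is positive at any point, and all vanish when $\nu''=q_0$.

Every agent starts in a state with reward $-|\nu'(1)-\frac12|$. It then moves to $(b,\xi)$, where $b=u'$ and $\xi$ is an independent fair sign. In that state,
$$r_k=\sum_{j=1}^K\phi_j(\nu)\Big(H_{jk}\xi-\Big|\nu'(1)-\frac1{2K}\Big|-\big|u'-b\,\mathbf 1\{k=j\}\big|\Big).$$
It finally enters an absorbing state with reward zero. The rewards are bounded and Lipschitz with absolute constants. Put $\Xi_j=\frac1N\sum_iH_{j,k(i)}\xi_i$ and $\Xi_0=0$.

*Individual policies.* Half of each class plays $u'=1$ at time $0$. At time $1$ the coordinator announces an index $j\in\{0,\dots,K\}$ maximizing $\Xi_j$. The agents realize $\nu''=q_j$ and play $u'=b\,\mathbf 1\{k=j\}$. The value is $(\gamma/L)\,\mathbb E\max_j\Xi_j$.

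As $n\to\infty$, the vector $\sqrt N(\Xi_1,\dots,\Xi_K)$ converges to a standard Gaussian vector, and its second moments stay bounded. Hence
$$\sqrt N\,\mathbb E\max_j\Xi_j\longrightarrow(1+o_K(1))\sqrt{2\log K}.\tag{11}$$

*Shared policies.* Condition on the message at time $0$. Let $p_j$ be the probability that class $j$ then plays $u'=1$, and let $B_j$ be the resulting count. Whatever is done at time $1$, the average reward at that time is at most
$$\frac1L\max_{j\ge1}\Big(\Xi_j-\frac{|B_j-n/2|}N\Big)^+.\tag{12}$$
Let $\mathcal J=\{j:p_j\in[\frac14,\frac34]\}$.

Suppose first that $|\mathcal J|\ge K^{1-\varepsilon}$. Lemma 1(a) gives a loss of at least $cK^{-\varepsilon/2}N^{-1/2}$ at time $0$. By (12), none of it is recovered relative to the individual policies.

Suppose instead that $|\mathcal J|<K^{1-\varepsilon}$. A term $j\notin\mathcal J$ in (12) is positive only if $|B_j-n/2|<n/8$ or $\Xi_j>1/(8K)$. For fixed $K$, both events have probability exponentially small in $n$, uniformly in $p_j$. The sub-Gaussian maximal inequality therefore bounds the expectation of (12) by
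$$\frac1L\sqrt{\frac{2\log(1+K^{1-\varepsilon})}N}+o(N^{-1/2}).$$
By (11), the difference in value is at least $\gamma/(L\sqrt N)$ when $K$, and then $n$, is large.

Since $d>1/\varepsilon$, both lower bounds exceed $K^{-\varepsilon}N^{-1/2}$ for large $K$. ∎

## Appendix E. Proofs of the Lemmas

### E.1 Proof of Lemma 1

Let $Y=B-a$ and $\sigma^2=\operatorname{Var}B$. Since $\mathbb E(B-\mathbb EB)^4\le3\sigma^4+\sigma^2$, the ratio $\mathbb EY^4/(\mathbb EY^2)^2$ is bounded by an absolute constant whenever $\mathbb EY^2\ge1/36$. The Paley–Zygmund inequality then gives $\mathbb P(Y^2\ge\mathbb EY^2/4)\ge c$.

In (a), $\mathbb EY^2\ge3j/16$. In (b), either (a) applies with $j=n$, or $|\mathbb EY|\ge n/12$ and so $\mathbb EY^2\ge n/72\ge1/36$. ∎

### E.2 Proof of Lemma 2

Markov kernels do not increase $\ell_1$ distance. So the distance between the laws of two chains with a common start is at most the sum of the largest row distances between their kernels.

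These row distances are at most $L_Qa_t$ at stage $2t+1$, and at most $L_P(a_t+b_t)$ at stage $2t+2$. This proves (b). Part (a) follows because rewards are bounded and Lipschitz. For (c), use
$$\bar\Sigma_i^s=\mathbb E\big[Q_i^s(g_i^sg_i^{s\top})-(Q_i^sg_i^s)(Q_i^sg_i^s)^\top\big](y_i^{s-1}),$$
where $g_i^s$ has bounded entries and does not depend on the input. ∎

### E.3 Proof of Lemma 3

Increase both $L_P$ and $L_Q$ by $1/T$, and denote the resulting quantities by $L_P',L_Q',w'_t,S'$. The hypotheses imply
$$a_t\le w'_t+\epsilon S^t,\qquad b_t\le(1+L'_Q)(w'_t+\epsilon S^t).$$
Hence
$$w'_{t+1}=w'_t+(L'_Q+L'_P)a_t+L'_Pb_t\le S'w'_t+C\epsilon S^t.$$
Since $S'\le S(1+C/T)$, we obtain $w'_t\le Ct\epsilon S^t$ for $t\le T$. Summing the resulting bounds on $a_t+b_t$ proves the claim. ∎

### E.4 Proof of Lemma 4

Let $\Sigma_i$ be the covariance of $\xi_i$. Take independent $G_i\sim\mathcal N(0,\Sigma_i)$ and $G_0\sim\mathcal N(0,\beta^2I)$. Let $\varphi$ be $1$-Lipschitz. Adding $G_0$ to both sums changes the difference of expectations of $\varphi$ by at most $2\beta\sqrt d$.

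Replace $\xi_i$ by $G_i$ in increasing order of $i$. At step $i$, the sum already contains a Gaussian vector with covariance $\Gamma_i=\beta^2I+\sum_{j<i}\Sigma_j$. Let $\varphi_i$ be the convolution of $\varphi$ with its law. For $w=\Gamma_i^{-1/2}v$ and $G$ standard normal, two integrations by parts give
$$|\partial_v^3\varphi_i(x)|=\Big|\mathbb E\Big[\partial_v\varphi(x+\Gamma_i^{1/2}G)\big((w\cdot G)^2-|w|^2\big)\Big]\Big|\le\sqrt2\,|v|\,v^\top\Gamma_i^{-1}v.$$

Put $\tau_i=\operatorname{tr}(\Gamma_i^{-1}\Sigma_i)$, which is at most $1$. The expectation of $|v|\,v^\top\Gamma_i^{-1}v$ is at most $\beta\tau_i$ for $v=\xi_i$. By Cauchy–Schwarz it is at most $\sqrt3\beta\tau_i$ for $v=G_i$. The first two moments agree, so Taylor's theorem bounds the error of step $i$ by $\beta\tau_i$.

Finally, $\tau_i\le2\log(1+\tau_i)\le2\log(\det\Gamma_{i+1}/\det\Gamma_i)$. The sum telescopes to at most $2d\log(1+N)$. ∎

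### E.5 Proof of Lemma 5

Write $V=\sum_i\Sigma_i$ and $E=V-\mathbb EV$. Work in an orthonormal eigenbasis $(e_b)$ of $\mathbb EV$, with eigenvalues $\lambda_b$. Positivity gives
$$\sum_i\mathbb E(\Sigma_i)_{ab}^2\le\sum_i\mathbb E\big[(\Sigma_i)_{aa}(\Sigma_i)_{bb}\big]\le B\lambda_b.$$
Put $\tau=B\ell$. By Bernstein's inequality, with the stated probability, $|E_{ab}|\le\sqrt{2\lambda_b\tau}+\tau$ for all $a,b$.

Let $A=(V+\tau I)^{1/2}$, $\bar A=(\mathbb EV+\tau I)^{1/2}$ and $X=A-\bar A$. Then $AX+X\bar A=E$, so
$$\big(A+\sqrt{\lambda_b+\tau}\,I\big)Xe_b=Ee_b.$$
It follows that $|Xe_b|\le|Ee_b|/\sqrt{\lambda_b+\tau}\le3\sqrt{d\tau}$, and hence $\|X\|\le3d\sqrt\tau$. Removing $\tau I$ changes each square root by at most $\sqrt{d\tau}$. ∎

### E.6 Proof of Lemma 6

First fix an empirical input $(\omega,z)$ and consider the independent driven agents. For a parameter $\ell\ge1$, we have three estimates.

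(i) By Hoeffding's inequality, each coordinate of $\sum_iO_i-NF(\omega,z)$ is at most $C\sqrt{N\ell}$ in absolute value, except with probability $2e^{-\ell}$.

(ii) The vector $h_i^s$ is the stage-$s$ output plus $Q_i^{s+1}h_i^{s+1}$. Telescoping gives
$$\sum_iO_i-NF(\omega,z)=\sum_{s,i}\big[h_i^s(y_i^s;\omega,z)-Q_i^sh_i^s(\cdot\,;\omega,z)(y_i^{s-1})\big].$$
Subtracting $\sum_s\Delta_s^\omega$ replaces $h_i^s(\cdot\,;\omega,z)$ in this formula by $h_i^s(\cdot\,;\omega,z)-h_i^s(\cdot\,;\omega,z^\omega)$. The result is a martingale with $N(2T+2)$ increments. By Lemma 2(a), their blocks at time $t$ are bounded by $C\delta_t(z,z^\omega)$. Azuma's inequality bounds each coordinate of block $t$ by $C\sqrt{NT\ell}\,\delta_t(z,z^\omega)$, except with probability $2e^{-\ell}$.

(iii) The summands of $V_s$ are independent and have operator norm at most $CMD$. Thus Lemma 5 applies, with $\mathbb EV_s=\bar V_s(\omega,z)$.

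Let $\mathcal B(\omega,z)$ be the set of paths on which one of these estimates fails. We can choose $\ell\le\Lambda$ so that its driven probability is at most $[NM(N+1)^D]^{-1}$.

Now consider the interacting system. The probability of a given path and message sequence $\omega$ is a product of agent kernels and conditional message probabilities. The latter are at most $1$. The former multiply to the driven probability of that path under $(\omega,z)$, where $z$ is the path's own sequence of statistics. Therefore
$$\mathbb P\big(\text{path}\in\mathcal B(\omega,Z)\big)\le\sum_{(\omega,z)\text{ empirical}}\mathbb P_{\omega,z}\big(\mathcal B(\omega,z)\big)\le\frac1N.$$

Outside this event, (i) gives $|Z_s-F_s(\omega,Z)|_1\le\Lambda/\sqrt N$. Since $z_s^\omega=F_s(\omega,z^\omega)$, Lemmas 2(b) and 3 give (2). Substituting (2) into (ii) gives (3), and (iii) gives (4). ∎

### E.7 Proof of Lemma 7

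Let $\Phi_i\in\mathbb R^m$ list all entries of $f_i(\omega,z^\omega)$ and $\bar\Sigma_i^s(\omega,z^\omega)$, over all $\omega$ and $s$. Then $m\le\Lambda$. Consider weights satisfying
$$\alpha_i\ge0,\qquad\sum_{i\in I_k}\alpha_i=N_k\ \text{ for all }k,\qquad\sum_i\alpha_i\Phi_i=\sum_i\Phi_i.\tag{13}$$
Call a class *mixed* if at least two of its weights are positive.

**Rounding.** Order the classes so that $N_1\le\dots\le N_K$, and start from $\alpha\equiv1$. We maintain (13), and ensure that after step $k$ at most $m$ of the first $k$ classes are mixed.

At step $k$, let $\mathcal A$ consist of class $k$ and the earlier mixed classes, so that $|\mathcal A|\le m+1$. Freeze all weights outside $\mathcal A$. The remaining solutions of (13) form a polytope defined by nonnegativity and $|\mathcal A|+m$ equations. A vertex has at most $|\mathcal A|+m$ positive coordinates, with at least one in each class. It therefore has at most $m$ mixed classes. Replace the current point by a random vertex whose mean is that point.

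For any fixed $\psi\in\mathbb R^N$, the sum $\sum_i\alpha_i\psi_i$ is a martingale. Its $k$-th increment is at most $2(m+1)N_k|\psi|_\infty$ in absolute value. Since $\sum_kN_k^2\le nN$, Azuma's inequality shows that the final weights satisfy
$$\Big|\sum_i(\alpha_i-1)\psi_i\Big|\le2(m+1)\sqrt{2nN\ell}\,|\psi|_\infty\tag{14}$$
except with probability $2e^{-\ell}$.

Apply this to every coordinate of
$$f_i(\omega,z)-f_i(\omega,z^\omega)\qquad\text{and}\qquad\bar\Sigma_i^s(\omega,z)-\bar\Sigma_i^s(\omega,z^\omega),$$
for all empirical inputs. A union bound with $\ell\le\Lambda$ gives one outcome satisfying all these inequalities. Fix that outcome. By (13), (14) and Lemma 2,
$$\Big|\sum_i(\alpha_i-1)[f_i(\omega,z)]_t\Big|_1\le\Lambda\sqrt{nN}\,\delta_t(z,z^\omega),\tag{15}$$
$$\Big\|\sum_i(\alpha_i-1)\bar\Sigma_i^s(\omega,z)\Big\|\le\Lambda\sqrt{nN}\,\delta_{\lfloor s/2\rfloor}(z,z^\omega).\tag{16}$$

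**The shared profile.** For each $\omega$, define $\pi'$ by (1) with $z=z^\omega$. The law $p_i^t$ depends only on messages sent before time $t$, so these rules are admissible. A class that is not mixed simply copies its single member of positive weight.

Observation 1 and (13) give
$$NF'(\omega,z^\omega)=\sum_i\alpha_if_i(\omega,z^\omega)=NF(\omega,z^\omega).$$
Hence the two profiles have the same flows.

In a class that is not mixed, every agent therefore has exactly the functions $f_i$, $g_i^s$ and $\bar\Sigma_i^s$ of the selected member $i$. Thus only mixed classes contribute to the differences
$$NF'(\omega,z)-\sum_i\alpha_if_i(\omega,z)\qquad\text{and}\qquad\bar V'_s(\omega,z)-\sum_i\alpha_i\bar\Sigma_i^s(\omega,z).$$
These classes contain at most $mn$ agents and have total weight at most $mn$. The first difference vanishes at $z^\omega$, so by Lemma 2(a) its block $t$ is at most $Cmn\,\delta_t(z,z^\omega)$. Each entry of the second is at most $Cmn$. Together with (15), (16) and $n\le\sqrt{nN}$, this proves (5) and (6). ∎

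## References

- S. Allmeier and N. Gast. Mean field and refined mean field approximations for heterogeneous systems: It works! *Proc. ACM Meas. Anal. Comput. Syst.*, 2022. arXiv:2111.01594.
- J. Arabneydi and A. Mahajan. Team optimal control of coupled subsystems with mean-field sharing. *IEEE CDC*, 2014. arXiv:2012.01418.
- N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. *SIAM J. Optim.*, 2023. arXiv:2204.02366.
- C. Braun, S. Sanjari, N. Saldi, G. Blohm and S. Yüksel. Mean-field systems with heterogeneous subteams: optimality of cluster-symmetric independent policies and equivalence with decentralized McKean–Vlasov control of cluster-representative agents. arXiv:2604.27380, 2026.
- F. Christianos, G. Papoudakis, A. Rahman and S. Albrecht. Scaling multi-agent reinforcement learning with selective parameter sharing. *ICML*, 2021.
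- R. Cont and A. Hu. Homogenization and mean-field approximation for multi-player games. arXiv:2502.12389, 2025.
- C. Daskalakis and C. Papadimitriou. Approximate Nash equilibria in anonymous games. *J. Econom. Theory*, 2015.
- C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
- H. Gu, X. Guo, X. Wei and R. Xu. Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis. *SIAM J. Math. Data Sci.*, 2021. arXiv:2002.04131.
- W. U. Mondal, M. Agarwal, V. Aggarwal and S. V. Ukkusuri. On the approximation of cooperative heterogeneous multi-agent reinforcement learning (MARL) using mean field control (MFC). *JMLR* 23(129), 2022. arXiv:2109.04024.
- M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electron. J. Probab.*, 2023.
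- S. Sanjari, N. Saldi and S. Yüksel. Optimality of independently randomized symmetric policies for exchangeable stochastic teams with infinitely many decision makers. *Math. Oper. Res.*, 2023.
- R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
- A.-S. Sznitman. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*, 1991.
- G. Valiant and P. Valiant. A CLT and tight lower bounds for estimating entropy. ECCC TR10-179, 2010.
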